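# Online Learning of Age-Optimal Schedules with Non-Stationary Channels: A Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Restless multi-armed bandits are a standard model for scheduling $N$ sources over $M$ unreliable channels to keep information fresh. When the success probabilities are unknown and drift with variation budget $V$ over a horizon $T$, the guarantee available for scalable policies is a Lagrangian regret of order $T^{2/3}V^{1/3}$. We show that drift costs much less than this rate suggests when channels are scarce. Let $\rho=NV/(MT)$ be the drift of one source during one round of service. For a class of age costs that includes all powers of the age, the minimax ratio between the cost of an online scheduler and that of the optimal clairvoyant scheduler is $1+\Theta(\rho^{2/3})$, up to an additive $O(M/N)$ and a term that vanishes with $T$. The corresponding regret term scales as $T^{1/3}V^{2/3}$. Our scheduler obeys the channel constraint in every slot and uses no exploration. At the price of a squared logarithm, it also handles abrupt changes and unknown, source-dependent budgets. Finally, we show that scarcity matters: when $M$ is close to $N$, regret of order $T^{2/3}V^{1/3}$ can be unavoidable.

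## 1 Introduction

Restless multi-armed bandits (RMABs) [1] are widely used to schedule status updates in wireless networks [2, 3]. Each source is an arm whose state is its Age of Information (AoI). In each slot, a decision maker (DM) lets at most $M$ of the $N$ sources transmit, and a successful transmission resets the age of its source.

In practice, the success probabilities are unknown and change over time. Shisher, Tripathi, Chiang and Brinton [4] proposed a sliding-window Whittle policy for non-stationary RMABs, with a Lagrangian regret bound of $\tilde O(T^{2/3}V_n^{1/3})$ for an arm with variation budget $V_n$. AoI scheduling is their main application. They use its special structure to simplify the computation, while the regret bound remains the general one.

If the same network is scheduled for throughput, this rate cannot be improved. For $M=1$ the problem is then an ordinary non-stationary bandit, and a fraction $\Omega((NV/T)^{1/3})$ of the throughput can be lost [5]. Scheduling for freshness differs in two ways:

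- No source can be abandoned. Hence every source keeps producing samples of its success probability.
- The decision is how often to serve each source. Near the best service frequencies, an error $\epsilon$ should cost only about $\epsilon^2$.

This leads to the following question:

> ***What does channel drift really cost an AoI scheduler, under the hard channel constraint and against the best scheduler that knows the drift in advance?***

The two observations do not settle it. Frequencies are not a schedule, since a low age requires nearly periodic deliveries. The periods must also follow estimates that depend on the schedule itself, and this feedback may cause sources to bunch together.

### 1.1 Outline and Summary of Contributions

Write $\ell=N/M$ for the length of a round of service and $K=T/\ell$ for the number of rounds. We normalize costs so that the optimal total cost is $\Theta(NT)$.

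- **Algorithm Design.** Algorithm 1 turns any sequence of channel estimates into a feasible, nearly periodic schedule. Its excess cost is controlled by the *squared* estimation error and the number of changes of the estimates (Theorem 1).

- **Dynamic Regret Analysis.** For gradual drift with known budgets, the regret is $O\big(MT+\ell\sum_n(K^{1/3}V_n^{2/3}+\log K)\big)$ (Theorem 2). For arbitrary drift with unknown budgets, Algorithm 2 loses at most a factor $\log^2K$ in the second term (Theorem 3).

- **Lower Bounds.** The term $\ell\sum_nK^{1/3}V_n^{2/3}$ is optimal up to a constant factor whenever it dominates, for every budget profile (Theorem 4). This gives the ratio $1+\Theta(\rho^{2/3})$ (Corollary 1). The term $MT$ cannot simply be deleted, because for $\ell$ close to $1$ the regret can be $\Omega(NT^{2/3}V^{1/3})$ (Theorem 5).

The term $MT$ is a fraction $O(M/N)$ of the optimal cost. For linear age, it amounts to $O(1)$ slots of average age per source, whereas the optimal average age is $\Theta(N/M)$ slots. It is not sublinear in $T$, so our results concern networks with many sources per channel.

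### 1.2 Related Works

For known stationary channels, Kadota et al. [2] gave a lower bound and performance guarantees for weighted AoI, and Tripathi and Modiano [3] derived the Whittle index for general age costs. Lagrangian regret for RMABs was analyzed in [6] for stationary kernels and in [4, 7] for non-stationary kernels. Other works on AoI treat unknown stationary channels [8, 9], time-varying costs [10], and adversarial channels [11].

The closest work besides [4] is that of Wang, Zhang, Cheng and Zhao [12]. They determine the regret under drifting channels, up to logarithms, for a single source that chooses among channels. For the coupled model, in which each source has its own success probability, they give an optimistic scheduler based on a capped Markov decision process. They leave scalable algorithms and matching lower bounds for that model open. We provide both in the regime of Corollary 1. To our knowledge, the exponent $2/3$ has not previously been established for this problem.

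Several of our ingredients are classical. The target periods generalize the square-root rule of broadcast scheduling [13]. Virtual-time implementations of that rule appear in [14], and rounding items into round-robin classes appears in [15]. The rate $K^{1/3}V^{2/3}$ for estimating a sequence of bounded variation in squared error is known both offline [16] and online [17]. Our estimator combines restarts, as in [17], with the intersection of confidence intervals [18]. We include its analysis because we also need its output to change rarely.

## 2 Online Problem Setting

We consider the wireless scheduling model of [4], run continuously, without episodic resets or discounting. There are $N$ sources, $M\le N$ channels and $T$ slots. We set $\ell=N/M$ and $K=T/\ell$, and assume $K\ge2$.

In slot $t$, the DM schedules at most $M$ sources. A scheduled source $n$ succeeds with probability $q_n(t)$, independently of everything else, and the DM observes the outcome. The age starts at $\Delta_n(1)=1$. After a delivery in slot $t$ we have $\Delta_n(t+1)=1$, and otherwise $\Delta_n(t+1)=\Delta_n(t)+1$. The cost of a policy is

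$$
J=\mathbb E\sum_{t=1}^T\sum_{n=1}^N w_n\,\varphi\big(\Delta_n(t)/\ell\big),
$$

where the weights $w_n\in[1,\bar w]$ and the function $\varphi$ are known.

We assume that $\varphi:[0,\infty)\to[0,\infty)$ is continuous, unbounded and of at most polynomial growth, with a continuous positive derivative on $(0,\infty)$. Examples are $\log(1+x)$ and $x^\alpha$ for any $\alpha>0$. For powers, dividing the age by $\ell$ only rescales the cost.

### 2.1 The Channel Model

The probabilities $q_n(t)\in[\underline q,1]$ are fixed in advance, and only the bound $\underline q>0$ is known. They satisfy

$$
\sum_{t=1}^{T-1}|q_n(t+1)-q_n(t)|\le V_n ,
$$

where we assume $V_n\le K$. We call the drift *gradual* if $|q_n(t+1)-q_n(t)|\le V_n/T$ for all $t$, which is the form of drift used in [4].

Let $J^*$ be the least cost of a policy that knows all $q_n(t)$, including future values, but not future transmission outcomes. The dynamic regret of an online policy is

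$$
\mathrm{Reg}(T)=J-J^*.
$$

We write $m_n(t)=1/q_n(t)$ and $\bar m=1/\underline q+\bar w$. Throughout, $c$ and $C$ denote positive constants that depend only on $(\varphi,\bar w,\underline q)$ and may change from line to line.

### 2.2 Lagrangian Relaxation and Whittle Periods

Define

$$
\Phi(x)=\int_0^x\varphi(u)\,du,\qquad \psi(x)=x\varphi(x)-\Phi(x),
$$

$$
D(x,p)=\Phi(x)+\psi(p)-x\varphi(p)=\int_p^x\big(\varphi(u)-\varphi(p)\big)\,du\ \ge0 .
$$

A *system* is a set $G$ of sources with $M_G$ channels, where $\ell M_G/|G|\in[1/2,2]$. The whole network is a system, and for it we omit the index $G$.

A source that delivers once every $\ell p_n$ slots occupies $m_n/(\ell p_n)$ channels on average. For $m\in[1,\bar m]^G$, define the price $\lambda$ and the *Whittle periods* $p_n=p_n^G(m)$ by

$$
w_n\psi(p_n)=\lambda m_n\quad(n\in G),\qquad \sum_{n\in G}\frac{m_n}{p_n}=\ell M_G. \tag{1}
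$$

The name reflects the fact that $\ell w_nq_n\psi(\Delta/\ell)$ is the leading term of the Whittle index of [3] for large $\ell$. Our proofs do not use this fact.

**Lemma 1.** *Equation (1) has a unique solution, and there are constants $0<p_-<p_+$ such that the following hold for every system.*

*(a) $p_n^G(m)\in[p_-,p_+]$, and $|p^G_n(m)-p^G_n(m')|\le C\big(|m_n-m_n'|+\|m-m'\|_1/|G|\big)$.*

*(b) If $|G|\ge C$, then $\partial p^G_n/\partial m_n\ge c$.*

*(c) Uniformly in $p\in[p_-,p_+]$, the function $D(x,p)$ is within constant factors of $(x-p)^2$ on each bounded range of $x\ge0$, and $D(x,p)/x\to\infty$ as $x\to\infty$.*

*Proof.* See Appendix A.1.

Let $\lambda^G(t)$ and $p_n^G(t)$ solve (1) for $m=m(t)$. The relaxed cost of the system is $F_G=\sum_tF_G(t)$, where

$$
F_G(t)=\sum_{n\in G}w_n\varphi\big(p^G_n(t)\big)-\ell M_G\,\lambda^G(t).
$$

Cutting $\{1,\dots,T\}$ after each delivery of source $n$ divides it into the *cycles* of $n$. For a cycle, let $\ell x$ be its number of slots and $t$ its last slot. Define

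$$
S_G=\ell\;\mathbb E\sum_{n\in G}\ \sum_{\text{cycles of }n}w_n\,D\big(x,p^G_n(t)\big).
$$

**Lemma 2.** *The cost $J_G$ of any policy on a system $G$ satisfies*

$$
J_G\ge F_G+\tfrac12S_G-C\ell\sum_{n\in G}(V_n+1). \tag{2}
$$

*If the policy never leaves a channel idle, then also*

$$
J_G\le F_G+\tfrac32S_G+C\ell\sum_{n\in G}V_n+\mathbb E\sum_{n\in G}\sum_{\text{cycles of }n}w_n\varphi(x). \tag{3}
$$

*Proof.* See Appendix A.2.

Lemma 2 says that the excess cost of a policy is essentially the squared distance between its inter-delivery times and the Whittle periods. It applies to clairvoyant policies as well as online ones.

## 3 Online Scheduling with Known Variation Budget

### 3.1 Frames and Classes

Before the first slot, the DM splits the sources uniformly at random into $M$ groups of size $\lfloor\ell\rfloor$ or $\lceil\ell\rceil$. Each group receives one channel and runs Algorithm 1.

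The algorithm keeps a phase $\theta_n\in[0,1)$ for each source. Sources with a common period are kept evenly spread in phase, which prevents bunching. Virtual time only determines the order of service, so the channel is never idle.

> **Algorithm 1: Frame scheduler for a group $G$**
>
> For each frame $k=1,2,\dots$:
>
> 1. Obtain for each $n\in G$ an estimate $\hat m_{n,k}\in[1,\bar m]$ and one of $B$ labels. Sources with the same label form a *class* and must have the same ratio $\hat m_{n,k}/w_n$.
> 2. Compute $\hat p_{n,k}=p_n^G(\hat m_k)$ from (1) with $M_G=1$.
> 3. Re-space each class whose membership has changed (every class if $k=1$). List the members that stayed by increasing phase, followed by the newcomers. Set $\theta_n$ to the total weight listed before $n$, divided by the weight of the class.
> 4. Create a job for source $n$ at each virtual time $(\theta_n+i)\hat p_{n,k}<p_+$, for $i=0,1,\dots$
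> 5. Process the jobs in order of virtual time. In each job, the source transmits until it succeeds.
> 6. Replace $\theta_n$ by the fractional part of $\theta_n-p_+/\hat p_{n,k}$.

Each source has between $1$ and $C$ jobs per frame. Thus a frame lasts at least $\ell/2$ slots, and at most $\bar K=\lceil2K\rceil$ frames start by slot $T$. We denote the first slot of frame $k$ by $\tau_k$.

A frame requires sorting $O(\ell)$ jobs and solving one monotone scalar equation for $\lambda$. That equation has a closed-form solution when $\varphi$ is a power.

### 3.2 Window Estimates

Given an estimate $\hat q_{n,k}\in[\underline q,1]$, we use the inputs

$$
\text{label}_{n,k}=\Big\lceil\frac{\sqrt\ell}{w_n\hat q_{n,k}}\Big\rceil,\qquad \hat m_{n,k}=\frac{w_n\,\text{label}_{n,k}}{\sqrt\ell}. \tag{4}
$$

Then $B\le C\sqrt\ell$ and $|\hat m_{n,k}-1/\hat q_{n,k}|\le\bar w/\sqrt\ell$.

Let $Y_{n,k}\in\{0,1\}$ be the outcome of the first transmission of source $n$ in frame $k$. When $V_n$ is known, divide the frames into consecutive windows of lengths

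$$
b_i=\min\big\{2^i,\lceil(K/V_n)^{2/3}\rceil\big\},\qquad i=0,1,\dots,
$$

with $b_i=2^i$ if $V_n=0$. In window $0$, set $\hat q_{n,k}=1$. In window $i\ge1$, let $\hat q_{n,k}$ be the mean of the samples from window $i-1$, clipped to $[\underline q,1]$.

### 3.3 Regret Analysis

We first analyze the scheduler for arbitrary inputs. Define the tracking loss of source $n$, over the frames that start by slot $T$, as

$$
\mathcal E_n=\mathbb E\Big[\sum_k\big(\hat m_{n,k}-m_n(\tau_k)\big)^2+\#\{\text{label changes of }n\}\Big].
$$

**Theorem 1.** *Suppose the inputs of each frame are determined before the frame starts. Then Algorithm 1 satisfies*

$$
J\le F+C\Big[MT\Big(1+\frac{B^2}{\ell}\Big)+\ell\sum_{n=1}^N(\mathcal E_n+V_n+1)\Big].
$$

*Proof Sketch.* Each class generates work at a constant rate in virtual time, up to a bounded error. A cycle therefore deviates from its target by $O(B)$ slots, by a random $O(\sqrt\ell)$ slots, and by the effect of the estimation errors. A label change moves the phases of a class by $O(1)$ in total. Lemma 2 charges the squares of these deviations. The full proof is in Appendix A.3.

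The bound on the phase changes holds on every sample path. This is why the estimates may depend arbitrarily on the past schedule.

Combining Theorem 1 with (4), and applying (2) to the clairvoyant policy, gives

$$
\mathrm{Reg}(T)\le C\Big[MT+\ell\sum_n(\mathcal E_n'+V_n+1)\Big], \tag{5}
$$

where

$$
\mathcal E'_n=\mathbb E\Big[\sum_k\big(\hat q_{n,k}-q_n(\tau_k)\big)^2+\#\{\text{changes of }\hat q_n\}\Big].
$$

Here we used $\mathcal E_n\le C(\mathcal E'_n+K/\ell)$ and $NK=MT$.

**Theorem 2.** *For gradual drift with known budgets, Algorithm 1 with the window estimates satisfies*

$$
\mathrm{Reg}(T)\le C\Big[MT+\ell\sum_{n=1}^N\big(K^{1/3}V_n^{2/3}+\log K\big)\Big].
$$

*Proof.* See Appendix A.4.

The window length has the same form as in [4], and the estimation error is still of order $(V_n/K)^{1/3}$. The improvement comes from paying only for the square of that error.

## 4 Online Scheduling with Unknown Variation Budget

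### 4.1 Intersecting Sliding Windows

Every frame supplies a sample for every source, whichever estimate is in use. We can therefore test all window lengths at once, without a Bandit-over-Bandit layer. Algorithm 2 runs separately for each source, with $\beta=\sqrt{2\ln\bar K}$.

> **Algorithm 2: Channel tracker with unknown budget**
>
> Initialize $z=1$, $s=1$ and $\mathcal I=\mathbb R$. For each frame $k$:
>
> 1. Output $z$, clipped to $[\underline q,1]$, as $\hat q_{n,k}$. Observe $Y_{n,k}$.
> 2. For each $h\in\{1,2,4,\dots\}$ with $h\le k-s+1$, intersect $\mathcal I$ with the closed interval of radius $2\beta/\sqrt h$ around the mean of the last $h$ samples.
> 3. If $\mathcal I$ is empty or shorter than $\beta/\sqrt{\bar K}$, *restart*: set $s=k+1$ and $\mathcal I=\mathbb R$.
> 4. Otherwise, if $z\notin\mathcal I$, *move* $z$ to the midpoint of $\mathcal I$.

With stored prefix sums, the tracker takes $O(\log K)$ operations per source and frame.

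### 4.2 Regret Analysis

**Theorem 3.** *For arbitrary drift and unknown budgets, Algorithms 1 and 2 together satisfy*

$$
\mathrm{Reg}(T)\le C\Big[MT+\ell\log^2K\sum_{n=1}^N\big(K^{1/3}V_n^{2/3}+1\big)\Big].
$$

*Proof.* See Appendix A.5.

Each source pays for its own variation. A few rapidly changing sources do not degrade the guarantee for the others.

## 5 Lower Bounds

In this section we take $w_n=1$ and $\underline q\le1/3$. The online policy may know the budgets.

**Theorem 4.** *For every $\varphi$ as in Section 2, all budgets $V_1,\dots,V_N\in[0,K]$ and every online policy, there are gradually drifting channels for which*

$$
\mathrm{Reg}(T)\ge c\,\ell\sum_{n=1}^NK^{1/3}V_n^{2/3}-C(MT+N\ell).
$$

*Proof.* See Appendix A.6.

**Corollary 1 (Two-thirds law).** *Let $V_n=\rho K$ for all $n$, where $\rho\le1$ and $\rho^{2/3}\ge C(1/\ell+(\log K)/K)$. Then, over gradually drifting channels,*

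$$
\inf_{\text{online policies}}\ \sup_{\text{channels}}\ \frac{J}{J^*}=1+\Theta(\rho^{2/3}).
$$

*Proof.* In each slot $t>\ell/2$, at most $M\ell/2=N/2$ sources have age at most $\ell/2$. Hence $J^*\ge cNT$. Theorem 1, with constant estimates in (4), gives $J^*\le CNT$. Now divide the bounds of Theorems 2 and 4 by $NT$. ∎

Some condition relating $\rho$ and $\ell$ is necessary. When channels are plentiful, the DM mainly chooses which sources skip a slot, and errors in this choice have a first-order cost.

**Theorem 5.** *Let $\varphi(x)=x^2$ and $M=15N/16$. Suppose $T\ge C$, $N\ge C\log T$, and $V_n=V\in[1,K]$ for all $n$. For every online policy, there are gradually drifting channels for which*

$$
\mathrm{Reg}(T)\ge cN\,T^{2/3}V^{1/3}.
$$

*Proof.* See Appendix A.7.

Thus both exponents occur for the same age cost. The rate of [4] is unavoidable in this lightly loaded network, while the faster rate governs a heavily loaded one.

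## 6 Conclusions and Future Work

We determined the cost of channel drift for AoI scheduling with many sources per channel. The relative excess cost is of order $\rho^{2/3}$, whereas scheduling for throughput can lose a fraction of order $\rho^{1/3}$. A simple scheduler attains this order under the hard channel constraint, and it adapts to unknown budgets up to logarithmic factors.

Our results do not determine the minimax regret below the level $MT$, and we have not optimized the constants. They also exclude bounded age costs, such as those arising from the mutual-information rewards in the experiments of [4]. For such costs it can be optimal to abandon a source, so exploration may again be necessary.

## A Appendix

### A.1 Proof of Lemma 1

We have $\psi(0)=0$ and $\psi'(x)=x\varphi'(x)>0$. Also, $\psi(x)\ge\varphi(x)-\Phi(1)$ for $x\ge1$, so $\psi$ is unbounded. Hence $\psi$ is a $C^1$ diffeomorphism of $(0,\infty)$. Equation (1) becomes

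$$
g(\lambda,m):=\frac1{|G|}\sum_{n\in G}\frac{m_n}{\psi^{-1}(\lambda m_n/w_n)}=\frac{\ell M_G}{|G|}\in[1/2,2].
$$

As $\lambda$ increases, $g$ decreases strictly from $\infty$ to $0$, and both limits are uniform in $m$, $w$ and $G$. Thus the solution is unique, and $\lambda$ and the $p_n$ lie in fixed compact subintervals of $(0,\infty)$.

On these intervals, $\partial_\lambda g\le-c$ and $|\partial_{m_i}g|\le C/|G|$. The implicit function theorem gives $|\partial\lambda/\partial m_i|\le C/|G|$. Parts (a) and (b) now follow from

$$
\frac{\partial p_n}{\partial m_i}=\frac{\lambda\mathbf 1\{i=n\}+m_n\,\partial\lambda/\partial m_i}{w_n\psi'(p_n)}.
$$

For (c), fix $A>0$. The quotient $(\varphi(u)-\varphi(p))/(u-p)$ extends to a continuous positive function on $[0,A]\times[p_-,p_+]$, so it lies between two positive constants. Integrating gives the first claim. The second holds because $\varphi$ is increasing and unbounded. ∎

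### A.2 Proof of Lemma 2

We omit the superscript $G$. In a cycle of $\ell x$ slots the ages are $1,\dots,\ell x$. Monotonicity of $\varphi$ gives

$$
\ell\Phi(x)\le\sum_{h=1}^{\ell x}\varphi(h/\ell)\le\ell\Phi(x)+\varphi(x). \tag{6}
$$

Let $a_n(t)$ and $d_n(t)$ indicate a transmission and a delivery. Then $\mathbb E\,a_n(t)=m_n(t)\,\mathbb E\,d_n(t)$. By (1),

$$
M_G\sum_t\lambda(t)\ \ge\ \mathbb E\sum_{t,n}\lambda(t)a_n(t)=\mathbb E\sum_{t,n}w_n\psi\big(p_n(t)\big)d_n(t), \tag{7}
$$

with equality if no channel is ever idle. Every cycle ends in a delivery, except possibly the last cycle of each source. Extending the last sum to all cycles therefore increases it by an amount between $0$ and $C|G|$.

For a cycle of $n$ that ends in slot $t$, let $o$ be the oscillation (maximum minus minimum) of $\varphi(p_n(\cdot))$ over the cycle. Then

$$
\Big|\sum_{u\in\text{cycle}}\varphi(p_n(u))-\ell x\,\varphi(p_n(t))\Big|\le\ell x\,o. \tag{8}
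$$

By Lemma 1(c), there is a constant $A$ such that $D(x,p)\ge2\varphi(p_+)x$ whenever $x>A$. Since $o\le\varphi(p_+)$, every cycle satisfies

$$
x\,o\le A\,o+\tfrac12D(x,p_n(t)).
$$

By Lemma 1(a), the sum of $o$ over all cycles of all sources is at most $C\sum_{n\in G}V_n$.

Substitute (6), (7) and (8) into $J_G-F_G$. The main term of each cycle is $\ell w_n[\Phi(x)+\psi(p)-x\varphi(p)]=\ell w_nD(x,p)$, where $p=p_n(t)$. These terms have expected sum $S_G$. The weighted errors from (8) have expected sum at most $\frac12S_G+C\ell\sum_{n\in G}V_n$. This proves (2) and (3). ∎

### A.3 Proof of Theorem 1

In Steps 1–4, we fix the partition and one group $G$, so that $\ell/2\le|G|\le2\ell$. We bound the right-hand side of (3).

**Step 1: Exceptional cycles.** Every source delivers in every completed frame, so a cycle meets at most two frames. A frame has at most $C\ell$ jobs and meets at most $C\ell$ cycles.

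Each transmission succeeds with conditional probability at least $\underline q$. By the Chernoff bound, there is a constant $A$ such that, for $y\ge A/2$, a frame lasts more than $\ell y$ slots with probability at most $e^{-c\ell y}$.

A cycle with $x>A$ meets a frame of at least $\ell x/2$ slots. Since $\varphi$ has polynomial growth, such cycles contribute at most $C\bar K\ell^2e^{-c\ell}\le CT$ to (3).

Now consider the cycles with $x\le A$. Their terms $w_n\varphi(x)$ sum to at most $CT$. The first and last cycles of each source contribute at most $C\ell$ each to $S_G$. We call the remaining cycles *regular*. By Lemma 1(c), a regular cycle contributes at most $C\ell(x-p^G_n(t))^2$ to $S_G$.

**Step 2: Phases.** Consider a class of total weight $W$. On the circle $\mathbb R/\mathbb Z$, the gap from the phase of member $n$ to the next phase in the class is $w_n/W$. Line 3 of Algorithm 1 establishes this property. Line 6 preserves it, because it rotates all phases of the class equally.

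Suppose $r\ge1$ sources enter or leave the class at a frame boundary, changing its weight from $W$ to $W'$. Consider a member that stays.

- Its old phase is $\theta=\theta_0+a/W$, where $0\le\theta_0\le\bar w/W$ and $a$ is the weight of the old members with smaller phase.
- Its new phase is $\theta'=a'/W'$, where $a'\le W'$, $|a-a'|\le\bar wr$ and $|W-W'|\le\bar wr$.

It follows that $|\theta'-\theta|\le3\bar wr/W$. At most $W$ members stay, and the phase of a newcomer changes by at most $1$. Since all phase changes are at most $1$, summing over classes and frame boundaries gives

$$
\sum|\theta'-\theta|^2\le C\cdot\#\{\text{label changes in }G\}. \tag{9}
$$

**Step 3: Real and virtual lengths.** Place the virtual intervals $[0,p_+)$ of the frames end to end. Consider a regular cycle of source $n$ that ends in slot $t$ of frame $k$. Let $y$ be the virtual distance between the two jobs of $n$ that delimit it.

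Give each job of source $i$ the *nominal work* $\hat m_i$ of its frame. In a class with period $\hat p$, the estimates are proportional to the weights. By Step 2, the virtual gap from a job of $i$ to the next job of the class is $\hat p\,\hat m_i/\sum_{j\in\text{class}}\hat m_j$.

Hence, in a virtual interval of length $y'$ inside one frame, the class has nominal work $y'\sum_{j\in\text{class}}\hat m_j/\hat p$, up to an error of at most $2\bar m$. This holds however ties at the endpoints are broken. By (1), the rates of all classes sum to $\ell$. So the jobs delivered during the cycle have total nominal work $\ell y+O(B)$.

Let $i(u)$ be the source that transmits in slot $u$, and set

$$
\xi(u)=1-m_{i(u)}(u)\,d_{i(u)}(u).
$$

These are bounded martingale differences, and

$$
\ell x=\sum_{u\in\text{cycle}}m_{i(u)}(u)\,d_{i(u)}(u)+\sum_{u\in\text{cycle}}\xi(u).
$$

Let $\zeta_k$ be the largest absolute partial sum of $\xi$ from the start of frame $k$, within that frame and up to slot $T$. Set $\zeta_0=0$. Frame boundaries are stopping times, so Doob's inequality bounds $\mathbb E\zeta_k^2$ by $C$ times the expected number of these slots. Therefore $\mathbb E\sum_k\zeta_k^2\le CT$.

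Let $\epsilon_{i,k}$ be the maximum of $|\hat m_{i,k'}-m_i(u)|$ over $k'\in\{k-1,k\}$ and the slots $u\le T$ of these two frames. For $k=1$, use frame $1$ only. Put $\bar\epsilon_k^2=\ell^{-1}\sum_{i\in G}\epsilon_{i,k}^2$. The oscillations of $m_i$ over pairs of consecutive frames are bounded and sum to at most $CV_i$, so

$$
\sum_k\epsilon_{i,k}^2\le C\Big(\sum_k\big(\hat m_{i,k}-m_i(\tau_k)\big)^2+V_i\Big). \tag{10}
$$

Each source has at most $C$ jobs in the cycle. Replacing each $m_{i(u)}(u)$ by the nominal work and applying the Cauchy–Schwarz inequality gives

$$
|x-y|\le C\Big(\frac{B+\zeta_{k-1}+\zeta_k}{\ell}+\bar\epsilon_k\Big). \tag{11}
$$

**Step 4: Virtual lengths and Whittle periods.** If both delimiting jobs belong to frame $k$, then $y=\hat p_{n,k}$. Otherwise,

$$
y=(1-\theta)\hat p_{n,k-1}+\theta'\hat p_{n,k},
$$

where $\theta$ and $\theta'$ are the phases of $n$ before and after line 3 in frame $k$. Lemma 1(a) gives

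$$
|y-p^G_n(t)|\le C\big(\epsilon_{n,k}+\bar\epsilon_k+|\theta'-\theta|\big), \tag{12}
$$

where the last term is absent in the first case.

At most $C$ cycles of each source end in a given frame. Squaring (11) and (12), summing, and using (9), we obtain

$$
\ell\sum_{\text{regular}}\big(x-p^G_n(t)\big)^2\le C\sum_k\Big(B^2+\zeta_k^2+\ell\sum_{i\in G}\epsilon_{i,k}^2\Big)+C\ell\,\#\{\text{label changes in }G\}.
$$

Combine this with (10), Step 1 and (3). Summing over the groups and averaging over the partition gives

$$
J\le\mathbb E\sum_GF_G+C\Big[MT\Big(1+\frac{B^2}\ell\Big)+\ell\sum_n(\mathcal E_n+V_n+1)\Big].
$$

**Step 5: The random partition.** It remains to show that $\mathbb E\sum_GF_G(t)\le F(t)+CM$ for each $t$. For any solution $(\lambda,p)$ of (1) and any $x_n>0$,

$$
\frac{w_n\Phi(x_n)+\lambda m_n}{x_n}=w_n\varphi(p_n)+\frac{w_nD(x_n,p_n)}{x_n}. \tag{13}
$$

Let $p_n$ now denote the periods of the whole network at time $t$. Define the load $u_G=\sum_{n\in G}m_n/(\ell p_n)\in[c,C]$, and put $x_n=u_Gp_n$ for $n\in G$. Then $\sum_{n\in G}m_n/x_n=\ell$.

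Summing (13) over $G$, with the group's own solution, gives $F_G(t)\le\sum_{n\in G}w_n\Phi(x_n)/x_n$. Summing (13) over all sources, with the network's solution, then gives

$$
\sum_GF_G(t)\le F(t)+C\ell\sum_G(u_G-1)^2.
$$

Two distinct sources share a group with probability at most $(\lceil\ell\rceil-1)/(N-1)\le1/M$. Since $\sum_Gu_G=M$,

$$
\mathbb E\sum_G(u_G-1)^2=\mathbb E\sum_Gu_G^2-M\le\sum_n\Big(\frac{m_n}{\ell p_n}\Big)^2\le\frac{CM}{\ell}.
$$

This completes the proof. ∎

### A.4 Proof of Theorem 2

Here and in Appendix A.5, extend $q_n(t)$ as a constant after slot $T$, and run the algorithm for exactly $\bar K$ frames. This can only increase $\mathcal E_n'$.

Fix $n$, and let $\mu_k$ be the value of $q_n$ in the slot in which $Y_{n,k}$ is drawn. Then the variables $Y_{n,k}-\mu_k$ are martingale differences, and the sequence $(\mu_k)$ has total variation at most $V_n$ on every sample path.

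Let $L_i$ be the total number of slots in windows $i-1$ and $i$. It is stochastically dominated by a sum of at most $Cb_i\ell$ independent geometric variables with parameter $\underline q$. Hence $\mathbb EL_i^2\le C(b_i\ell)^2$.

Across these two windows, $q_n$ changes by at most $V_nL_i/T$. The expected squared error summed over window $i\ge1$ is therefore at most

$$
Cb_i\Big(\frac1{b_{i-1}}+\frac{b_i^2V_n^2}{K^2}\Big)\le C,
$$

because $b_i\le2b_{i-1}$ and $b_i^3V_n^2\le8K^2$. Window $0$ contributes at most $1$, and the estimate changes at most once per window.

There are at most $C(\log K+K^{1/3}V_n^{2/3})$ windows, so $\mathcal E'_n$ is bounded by the same expression. The theorem follows from (5) and $V_n\le K^{1/3}V_n^{2/3}$. ∎

### A.5 Proof of Theorem 3

Fix $n$. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-2\bar K^{-2}$,

$$
\Big|\sum_{k\in I}(Y_{n,k}-\mu_k)\Big|\le\beta\sqrt{|I|}\quad\text{for all intervals }I\subseteq\{1,\dots,\bar K\}. \tag{14}
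$$

The complementary event contributes at most $C$ to $\mathcal E_n'$. We assume (14) from now on.

**Calm intervals.** Call $I$ *calm* if $\mu$ oscillates by at most $\beta/(2\sqrt{|I|})$ on $I$. Subintervals of calm intervals are calm. Partition the frames greedily, from the left, into maximal calm intervals $I_1,\dots,I_R$.

For $r<R$, the variation $v_r$ of $\mu$ over $I_r$ and the next frame exceeds $\beta/(2\sqrt{2|I_r|})$. Since $\beta\ge1$ and $\sum_rv_r\le V_n$, Hölder's inequality gives

$$
R-1\le2\sum_{r<R}v_r^{2/3}|I_r|^{1/3}\le2V_n^{2/3}\bar K^{1/3}.
$$

**Restarts and moves.** Suppose the current segment $\{s,\dots,k\}$ is calm. By (14), the mean of any $h$ consecutive samples in it is within $3\beta/(2\sqrt h)$ of $\mu_s$. Thus $\mathcal I$ contains the interval of radius $\beta/(2\sqrt{\bar K})$ around $\mu_s$, and no restart occurs.

Every segment that ends in a restart must therefore cross a boundary between two of the $I_r$. So there are at most $R$ segments.

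At a move, the length of $\mathcal I$ lies between $\beta/\sqrt{\bar K}$ and $4\beta$. Between consecutive moves in a segment, $\mathcal I$ loses its previous midpoint, so its length at least halves. Hence there are at most $CR\log K$ moves in total.

**Squared error.** Cut the frames after every restart, after every move, and at the end of every $I_r$. This gives at most $CR\log K$ pieces. Each piece is calm, lies in one segment, and uses a single value of $z$.

A piece of length $1$ contributes at most $1$ to $\sum_k(\hat q_{n,k}-\mu_k)^2$. Consider a piece of length $b\ge2$, and let $h\ge b/2$ be the largest power of two not exceeding $b-1$.

No restart or move follows the penultimate frame of the piece. Hence $z$ is within $2\beta/\sqrt h$ of the mean of $h$ consecutive samples from the piece. By (14) and calmness, every frame $k$ of the piece satisfies

$$
|z-\mu_k|\le\frac{3\beta}{\sqrt h}+\frac{\beta}{2\sqrt b}\le\frac{5\beta}{\sqrt b}.
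$$

Clipping does not increase this error, so the piece contributes at most $25\beta^2$.

Finally, $\sum_k(\mu_k-q_n(\tau_k))^2\le V_n$. Altogether,

$$
\mathcal E_n'\le C\big(1+K^{1/3}V_n^{2/3}\big)\log^2K,
$$

and (5) completes the proof. ∎

### A.6 Proof of Theorem 4

We have $\mathrm{Reg}(T)\ge0$ and $\ell\sum_nK^{1/3}V_n^{2/3}\le\ell MT$. The claim is therefore trivial for bounded $\ell$. We may thus assume that $N\ge\ell$ is large enough for Lemma 1(b).

**Construction.** Let $\epsilon_0\le1/2$ be a small constant, to be chosen below, with $\epsilon_0^{-2}\ge16p_+$. Let $\epsilon_n$ be the largest power of $1/2$ not exceeding $\epsilon_0(V_n/K)^{1/3}$, with $\epsilon_n=0$ if $V_n=0$.

If $\epsilon_n<\ell^{-1/2}$, set $m_n(t)=2$ for all $t$ and $H_n=0$. Otherwise, divide time into $H_n=\lfloor T/b_n\rfloor$ blocks of $b_n=4\lceil\ell/(4\epsilon_n^2)\rceil$ slots. In the $i$-th slot of a block, set

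$$
m_n=2+\sigma\epsilon_n\omega_i,\qquad\omega_i=\frac{2\min\{i,b_n-i\}}{b_n}. \tag{15}
$$

The signs $\sigma\in\{-1,+1\}$ are uniform and independent across sources and blocks. In the leftover slots, set $m_n=2$. The slots with $b_n/4<i\le3b_n/4$ form the *middle* of the block, where $\omega_i\ge1/2$.

We have $q_n\in[2/5,2/3]$. In one slot, $q_n$ changes by at most $\epsilon_n/b_n\le\epsilon_n^3/\ell\le V_n/T$, so the drift is gradual. The actual variation of $q_n$ is at most $\epsilon_0H_n$, and we use this value in place of $V_n$ when applying Lemma 2 and Theorem 1.

Since $b_n\le2\ell/\epsilon_n^2$, every source satisfies $\ell H_n\ge\frac12T\epsilon_n^2-K-\ell$. Therefore

$$
\ell\sum_nH_n\ge\frac{\epsilon_0^2}{8}\,\ell\sum_nK^{1/3}V_n^{2/3}-MT-N\ell. \tag{16}
$$

**The online policy loses in every block.** Fix a source $n$ and one of its blocks, and condition on all other signs. Write $\epsilon=\epsilon_n$ and $L=b_n/\ell\in[\epsilon^{-2},2\epsilon^{-2}]$. Let $p^\pm(t)$ be the Whittle period of $n$ under the two values of the remaining sign. By Lemma 1(b), $p^+(t)-p^-(t)\ge c\epsilon$ in the middle of the block.

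Stop the history at the end of the block or at the $d^*$-th delivery of $n$ in the block, whichever comes first, where $d^*=1+\lceil4L/p_-\rceil$. Summing over the slots of the block up to this time, define

$$
Z^\pm=\sum_t d_n(t)\min\Big\{\Big(\frac{\Delta_n(t)}\ell-p^\pm(t)\Big)^2,1\Big\}+\frac1\ell\sum_t\mathbf 1\{\Delta_n(t)>2p_+\ell\}.
$$

We claim that $Z^++Z^-\ge c$ on every history. There are two cases.

- *There are $d^*$ deliveries.* Then at least $4L/p_-$ complete cycles lie inside the block. At least $2L/p_-$ of them have $x\le p_-/2$, and each of these contributes at least $c$.
- *There are fewer.* Then the sums cover the whole block. Let $d$ be the number of deliveries in the middle. At most $2p_+\ell(d+1)$ of the $L\ell/2$ middle slots have age at most $2p_+\ell$. If $d+1\le L/(8p_+)$, the second term of $Z^\pm$ is at least $L/4$. Otherwise $d\ge L/(16p_+)$, and each of these $d$ deliveries contributes at least $c\epsilon^2$ to $Z^++Z^-$.

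Since $L\epsilon^2\ge1$, the claim follows.

Let $\mathbb P^\pm$ be the two laws of the stopped history. They differ only through the transmissions of $n$ in this block. The expected number of these transmissions is at most $3d^*$, and each contributes at most $C\epsilon^2$ to the Kullback–Leibler divergence. By the chain rule, $\mathrm{KL}(\mathbb P^+\|\mathbb P^-)\le C$.

The Bretagnolle–Huber inequality [19, Lemma 2.6] states that

$$
\int\min(d\mathbb P^+,d\mathbb P^-)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P^+\|\mathbb P^-)}.
$$

Together with the claim, it gives $\mathbb E^+Z^++\mathbb E^-Z^-\ge c$.

By Lemma 1(c), $D(x,p)\ge c\min\{(x-p)^2,1\}$ for all $x$, and $D(x,p)\ge cx$ for $x>2p_+$. Thus $S$ is at least $c\ell$ times the expected sum of $Z^\sigma$ over all sources and blocks, where $\sigma$ is the true sign. Averaging (2) over the signs gives

$$
\mathbb E_\sigma[J-F]\ge(c_1-C_1\epsilon_0)\,\ell\sum_nH_n-CN\ell, \tag{17}
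$$

where $c_1$ and $C_1$ do not depend on $\epsilon_0$.

**A clairvoyant policy loses less.** Fix an integer $R$, and divide the blocks of each source into batches of $R$ consecutive blocks. Pad the last batch with arbitrary signs, and let it include the leftover slots.

Run Algorithm 1 with the exact values $\hat m_{n,k}=m_n(\tau_k)$. Label source $n$ by $\epsilon_n$ together with the $R$ signs of its current batch. Sources with $H_n=0$ share one further label. Sources with equal $\epsilon_n$ have the same block boundaries, so equal labels imply equal estimates, as line 1 requires.

There are $B\le1+2^R\log_2\ell$ labels, and $\mathcal E_n\le H_n/R+1$. By Theorem 1, for every choice of signs,

$$
J^*-F\le C_2\Big(\frac1R+\epsilon_0\Big)\ell\sum_nH_n+C(4^RMT+N\ell), \tag{18}
$$

where $C_2$ depends on neither $R$ nor $\epsilon_0$.

Choose the constants $R$ and $\epsilon_0$ so that $C_1\epsilon_0+C_2(1/R+\epsilon_0)\le c_1/2$. Subtracting (18) from (17) and using (16) proves the bound on average over the signs. It therefore holds for some choice of signs. ∎

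### A.7 Proof of Theorem 5

Since $\ell=16/15$, we may use the cost $\Delta^2$ in place of $(\Delta/\ell)^2$.

**Construction.** Use (15) for all sources, with common parameters

$$
\epsilon=\epsilon_0(V/T)^{1/3},\qquad b=4\lceil c_0/\epsilon^2\rceil.
$$

Here $c_0\le 1/4$ is a small constant and $\epsilon_0^2\le c_0$. In the leftover slots, take $\omega=0$ and draw dummy signs.

The drift per slot is at most $\delta=\epsilon^3/(4c_0)\le V/T$. For $T\ge C$ we have $b\le T/2$, so at least $T/4$ slots lie in the middle of a block.

Flipping one sign changes the law of the history up to the end of its block by a divergence of at most $Cb\epsilon^2\le Cc_0$. By Pinsker's inequality, we can fix $c_0$ so that the total variation distance is at most $1/32$.

**The cost of skipping a slot.** Let $U_n(h,t)$ be the expected cost of source $n$ in slots $t,\dots,T$ if it starts at age $h$ and always transmits. Telescoping $U_n(\Delta_n(t),t)$ shows that the cost of any policy equals $\sum_nU_n(1,1)$ plus the expected sum, over unscheduled sources and slots, of the penalties $\pi_n(\Delta_n(t),t)$, where

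$$
\pi_n(h,t)=q_n(t)\sum_{i=0}^{T-t-1}\Big[\prod_{j=1}^i\big(1-q_n(t+j)\big)\Big]\big(h^2+2h(i+1)\big).
$$

The penalty is nonnegative and nondecreasing in $h$.

For constant $q$ and an infinite horizon, the penalty at $h=1$ is $1+2/q$. Replacing each $q_n(t+j)$ by $q_n(t)$ changes the $i$-th product by at most $i^2\delta(3/5)^{i-1}$. The tail beyond the horizon decays geometrically. Hence

$$
\sum_t\big|\pi_n(1,t)-1-2m_n(t)\big|\le C(T\delta+1). \tag{19}
$$

Up to these errors, skipping a source of age $1$ costs $5-2\epsilon\omega$ if its sign is negative, and $4\epsilon\omega$ more if its sign is positive.

**The online policy.** In a given slot, let $E_n$ be the event that $n$ is one of the $N/16$ lowest-numbered unscheduled sources. The bound on the total variation distance gives

$$
\sum_n\Pr(E_n,\ \sigma_n=+1)\ge\frac12\sum_n\Big(\Pr(E_n)-\frac1{32}\Big)=\frac N{64}.
$$

Let $\Pi=\frac N{16}\sum_t(5-2\epsilon\omega(t))$, where $\omega(t)$ is the value of $\omega$ in slot $t$. By (19), the expected total penalty of the online policy is at least

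$$
\Pi+\frac{\epsilon NT}{128}-CN(T\delta+1).
$$

**A clairvoyant policy.** In each slot, skip exactly $N/16$ sources, choosing sources with age $1$ and negative sign whenever enough are available.

With probability at least $1-e^{-cN}$, at least $N/3$ sources currently have a negative sign. In slot $1$, all of them have age $1$. In a later slot, at least $N/4$ of them transmitted in the previous slot, and each succeeded independently with probability at least $2/5$. Thus enough sources are available except with probability $2e^{-cN}$.

Each penalty is at most $CT^2$. For $N\ge C\log T$, the exceptional slots therefore add at most $N$ to the expected penalty. By (19), the expected total penalty of this policy is at most $\Pi+CN(T\delta+1)$.

Subtracting the two bounds, the regret averaged over the signs is at least a constant multiple of

$$
NT\epsilon\Big(\frac1{128}-\frac{C\epsilon_0^2}{c_0}\Big)-CN.
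$$

Choose $\epsilon_0$ small, and then take $T\ge C$. Since $T\epsilon=\epsilon_0T^{2/3}V^{1/3}$ and $V\ge1$, this is at least $cNT^{2/3}V^{1/3}$. Some choice of signs attains the average. ∎
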